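# Blind Compressed Sensing of Piecewise Constant Imaging Mass Spectrometry Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed imaging mass spectrometry (IMS), each mask acts identically on all channels. We ask how many masks are needed for a piecewise constant datacube whose regions and spectra are both unknown. The answer involves the number $p$ of regions and a quantity $\Gamma$, the largest number of boundary edges per spectral dimension spanned by their jumps. We show that $p+\Gamma$ random signed masks, times a polylogarithmic factor, suffice to reconstruct any fixed such datacube in polynomial time, with high probability. The spectra may be linearly dependent, and the number of channels does not enter the bound. The reconstruction is robust to Gaussian noise and to deviations from the model. If the jumps exceed the noise level by a constant factor and a fixed fraction of each boundary can be moved, no method does better by more than logarithmic factors. For a family of images with $n$ pixels, $O(n^{1/3}\log^4 n)$ masks suffice, whereas $\ell_1$+TV minimization needs order $n^{2/3}$ masks, however they are chosen.

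AMS classification scheme numbers: 94A12, 68U10, 60B20, 05B35

## 1. Introduction

### 1.1. Imaging mass spectrometry

An IMS experiment records a mass spectrum at each pixel of a tissue section. The result is a matrix $X\in\mathbb R^{n\times c}$ with one row per pixel and one column per $m/z$-channel. A standard description of such data is a segmentation into regions, each with a characteristic spectrum [2]. Neither the regions nor their spectra are known beforehand.

### 1.2. Compressed sensing with shared masks

Bartels, Dülk, Trede, Alexandrov and Maaß [1] proposed to record only $m\ll n$ weighted sums of pixel spectra,
$$Y=\Phi X+Z,\qquad \Phi\in\mathbb R^{m\times n},$$
where $Z$ is noise. We call the rows of $\Phi$ *masks*. They write $X^T=\Psi\Lambda$ with an invertible dictionary $\Psi$ of peak shapes and solve
$$\min_{\Lambda\ge0}\ \alpha\|\Lambda\|_1+\beta\sum_{j=1}^c\|\Lambda_j\|_{TV}\quad\text{subject to}\quad\|Y-\Phi\Lambda^T\Psi^T\|_F\le\varepsilon_0, \tag{1.1}$$
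where $\Lambda_j$ is the image of the $j$-th peak. Their robustness theorem requires additional gradient measurements. They also observe that their sufficient number of masks amounts to full sampling, and ask for a better bound.

The underlying question is how few masks *any* method needs. Every mask returns a whole spectrum, so chemical differences between regions might compensate for missing spatial measurements.

### 1.3. Earlier work in hyperspectral compressed sensing

Let $s$ be the total boundary length of the segmentation. Total variation (TV) minimization recovers a single channel from $s$ measurements, up to logarithmic factors [3]. Joint sparse recovery uses the channels together and can bring the number of masks close to the sparsity [4, 5]. It cannot go below the sparsity, because it treats the nonzero rows as free vectors.

Golbabaee, Arberet and Vandergheynst [6] exploit a linear mixture model. When the spectra are known and linearly independent, they unmix the measurements and then recover the sources. An algorithm for unknown spectra was proposed in [7]. We know of no earlier guarantee for efficient recovery with far fewer than $s$ masks that allows unknown, linearly dependent spectra.

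Conditions that compare the complexity of each part of a signal with the measurements available to it occur in distributed compressed sensing [8]. The role of ranks and determinants when a single matrix multiplies all columns is familiar from space–time coding [9].

### 1.4. Contributions and paper organization

Each boundary edge carries a *jump*, the difference of the spectra on its two sides. We introduce the *spectral arboricity*
$$\Gamma_\varepsilon(X)=\max_T\frac{|T|}{\max\{1,\ \varepsilon\text{-rank of the jumps on }T\}},$$
where $T$ ranges over sets of boundary edges. Suppose $X$ has $p$ regions and spectra of norm at most $K\ge\varepsilon$, and put $L=\log(2nK/\varepsilon)$. We prove three results.

1. With $O(L^4(p+\Gamma_\varepsilon))$ nonadaptive random masks, a polynomial-time decoder reconstructs a fixed $X$ to error $O(\varepsilon)$, with high probability. Here $\varepsilon$ bounds both the Gaussian noise and the deviation from the model. The decoder knows only $\varepsilon$, $K$ and a bound on $p$ and $\Gamma_\varepsilon$ (theorem 3.6).
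2. Suppose the jumps exceed a constant multiple of $\varepsilon$ and a fixed fraction of every interface is movable. Then any method with this accuracy near $X$, using masks of the same mean energy per pixel, needs order $p+\Gamma_\varepsilon/L$ masks. This holds for each such $X$ (theorem 4.1 and corollary 4.2).
3. Program (1.1) can need polynomially more masks, for every choice of masks and even with exact data (section 5).

The decoder alternates back-projection and denoising. Several of its ingredients are known: fresh measurements in each round [10], sampling at dyadic rates [11], whitening before denoising [5], depth-first ordering of a graph [12], and penalized model selection [13]. The new point is the reason for convergence. The edges that remain undetectable have jumps close to the dominant spectral directions of the current error, so spectral arboricity bounds their number. This drives down a log-determinant of the error, although its norm need not decrease in each round.

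Section 2 collects notation. Section 3 presents the model, the decoder and the recovery theorem. Section 4 proves the lower bounds, section 5 treats (1.1), and section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The notation $x\lesssim y$ means $x\le Cy$ with an absolute constant $C$. For a positive definite $c\times c$ matrix $A$, set
$$\langle U,V\rangle_A=\operatorname{tr}(UA^{-1}V^T),\qquad |U|_A^2=\langle U,U\rangle_A,$$
and likewise $|v|_A^2=v^TA^{-1}v$ for a spectrum $v$. The $\varepsilon$-rank of a matrix is
$$\operatorname{rank}_\varepsilon J=\min\{\operatorname{rank}J':\|J-J'\|_F\le\varepsilon\}.$$
Deleting rows or changing their signs does not increase it.

We use the covariance estimate of Koltchinskii and Lounici [14]. Let $\hat\Sigma$ be the empirical second moment of $b$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$. For $u\ge1$, with probability at least $1-e^{-u}$,
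$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{(\operatorname{tr}\Sigma+u)/b}+(\operatorname{tr}\Sigma+u)/b.$$

Now let $r_1,\dots,r_b$ be independent $\mathcal N(0,M)$ vectors. For $\theta>0$, put $B=M+\theta I$ and $d=\operatorname{tr}(MB^{-1})$. Applying the estimate to $B^{-1/2}r_k$ gives an absolute constant $a_0>0$ such that, if $a_0b\ge\max\{1,d\}$, then
$$\tfrac12B\preceq\theta I+\frac1b\sum_kr_kr_k^T\preceq\tfrac32B \tag{2.1}$$
with probability at least $1-e^{-a_0b}$.

## 3. Blind compressed sensing model for imaging mass spectrometry

### 3.1. Piecewise constant data

The $n\ge2$ pixels form a rectangular grid, with edges between horizontal and vertical neighbors. Let $x_i\in\mathbb R^c$ be the spectrum of $X$ at pixel $i$.

The *jump set* $S$ consists of the edges $e=\{i,j\}$ with $J_e:=x_j-x_i\ne0$. The orientation of an edge is arbitrary. The *regions* are the connected components left after deleting $S$, and $p(X)$ is their number. The edges between two given regions form an *interface*. For $T\subseteq S$, the matrix $J_T$ has the rows $J_e^T$, $e\in T$.

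Throughout, we assume $\|x_i\|\le K$ and $0<\varepsilon\le K$, and we put $L=\log(2nK/\varepsilon)$.

### 3.2. The measurement process

We observe
$$Y=\Phi(X+E)+Z. \tag{3.1}$$
The fixed, unknown matrix $E$ describes the deviation from a piecewise constant datacube. The rows of $Z$ are independent $\mathcal N(0,N)$ vectors, independent of $\Phi$, with unknown covariance $N$. We assume
$$\|E\|_F^2+\operatorname{tr}N\le\varepsilon^2. \tag{3.2}$$

We use two kinds of masks, both with independent entries of mean zero and variance one. A *Gaussian mask* has standard normal entries. A *mask of density* $\rho$ has entries $\pm\rho^{-1/2}$ with probability $\rho/2$ each, and zero otherwise. With this normalization, $\mathbb E\|\Phi X\|_F^2=m\|X\|_F^2$ and $\mathbb E\|Z\|_F^2=m\operatorname{tr}N$.

### 3.3. Spectral arboricity

**Definition 3.1.** The spectral arboricity of $X$ at level $\varepsilon$ is
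$$\Gamma_\varepsilon(X)=\max_{T\subseteq S}\frac{|T|}{\max\{1,\operatorname{rank}_\varepsilon J_T\}}.$$

By Edmonds' partition theorem [15], $\lceil\Gamma_0(X)\rceil$ is the least number of linearly independent families into which the jumps can be divided. This explains the name. We always have $\Gamma_\varepsilon(X)\le|S|$, with equality for a single channel. Spectral diversity can make it much smaller.

**Lemma 3.2.** *Suppose every region has at most $\ell$ boundary edges. Let $1\le\nu\le p(X)/2$ be an integer. Suppose the spectra of any $2\nu$ regions are linearly independent, with smallest singular value greater than $\varepsilon$. Then $\Gamma_\varepsilon(X)\le\max\{2\ell,|S|/\nu\}$.*

*Proof.* From $T\subseteq S$, greedily select at least $|T|/(2\ell)$ edges, no two of which touch the same region. If there are more than $\nu$, keep only $\nu$ of them. Their jump matrix arises from the corresponding spectra by multiplication with a matrix whose rows are orthogonal and have norm $\sqrt2$. It therefore has full row rank, and all its singular values exceed $\varepsilon$. Hence $\operatorname{rank}_\varepsilon J_T\ge\min\{|T|/(2\ell),\nu\}$. ∎

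### 3.4. The reconstruction method

Let $q\ge1$ bound both $p(X)$ and $\Gamma_\varepsilon(X)$. We may take $q\le2n$. The absolute constants $\delta\in(0,1)$ and $C_0,\dots,C_3$ are fixed in section 3.5. Put $b=\lceil C_0qL^2\rceil$.

The decoder maintains an estimate $U$ with rows $u_i$. If a mask $\varphi$ produced the spectrum $y$, its *residual* is $r=y-U^T\varphi$. The *back-projection* from $b$ Gaussian masks is
$$\tilde X=U+\frac1b\sum_{k=1}^b\varphi_kr_k^T.$$
All masks are drawn in advance. Each step below uses masks that no earlier step has used.

**One round, with input $U$ and $\theta>0$.**

1. *Metric.* From $b$ Gaussian masks, compute $A=\theta I+b^{-1}\sum_kr_kr_k^T$.
2. *Candidate spectra.* For each $\rho=2^{-l}$ with $0\le l\le\lceil\log_2(2n^2/\delta)\rceil$, take $\lceil200qL/\delta\rceil$ masks of density $\rho$. For each such mask $\varphi$ and each $i$ with $\varphi_i\neq0$, project $u_i+r/\varphi_i$ onto $\{h:\|h\|\le K\}$ in the metric $|\cdot|_A$. These vectors, together with $0$, form the list $\mathcal H$. Put
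$$\lambda=\bigl(L+\log(2n|\mathcal H|)\bigr)/b.$$
3. *Cutting.* Compute a back-projection. Let $\bar x_i\in\mathcal H$ be closest to its $i$-th row in $|\cdot|_A$. Delete every edge with $|\bar x_i-\bar x_j|_A^2>C_1\lambda$. List the pixels component by component, each in depth-first order along a spanning tree.
4. *Fitting.* Compute a new back-projection $\tilde X$. Return a minimizer $U^+$ of
$$|\tilde X-V|_A^2+C_2\lambda\operatorname{runs}(V)$$
over all $V$ with rows in $\mathcal H$. Here $\operatorname{runs}(V)$ counts the maximal constant runs along the list of pixels.

**Algorithm 1.** Start with $U_0=0$ and $D_0=q$. In round $t$, use $\theta_t=\varepsilon^2/D_t$, and then set
$$D_{t+1}=\max\Bigl\{\frac1{8C_3},\Bigl(1-\frac1{16L}\Bigr)D_t\Bigr\}.$$
Output the estimate after $\lceil16L\log(8C_3q)\rceil+\lceil16L\rceil$ rounds.

Step 4 is solved by dynamic programming along the list. After diagonalizing $A$, each projection in step 2 reduces to a monotone scalar equation. Counting these standard numerical operations as exact, the running time is polynomial in $n$, $c$ and $L$.

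### 3.5. Robust recovery

We first analyze one round, conditionally on its input. Put
$$R=X-U,\qquad M=(R+E)^T(R+E)+N,\qquad B=M+\theta I,$$
$$d=\operatorname{tr}(MB^{-1}),\qquad D=\varepsilon^2/\theta.$$
The residual of a Gaussian mask has law $\mathcal N(0,M)$.

In the next two lemmas, $A$ is fixed and satisfies $A\succeq\theta I$ and $\frac12B\preceq A\preceq\frac32B$. We omit the subscript $A$. In particular,
$$\operatorname{tr}(MA^{-1})\le2d,\qquad |E|^2\le D. \tag{3.3}$$

The first lemma shows that the candidate list is adequate, whatever the sizes and shapes of the regions.

**Lemma 3.3.** *With probability at least $1-e^{-10L}$, there is a datacube $X^*$ with rows in $\mathcal H$, constant on each region of $X$, such that*
$$|X^*-X|^2\le4D+8\delta d.$$

*Proof.* Fix a region $Q$ with $a$ pixels. Let $e_i$ denote the rows of $E$, and $E_Q$ its restriction to $Q$. At least $a/2$ pixels of $Q$ satisfy $|e_i|^2\le2|E_Q|^2/a$. Call them *typical*.

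One of the densities satisfies $\delta/(2qa)<\rho\le\delta/(qa)$. A mask of this density is nonzero at some typical pixel with probability at least $\rho a/4\ge\delta/(8q)$. Condition on the first such pixel $i$ and on $\varphi_i$. If $z$ is the noise in this measurement, then
$$u_i+\frac r{\varphi_i}-x_i=e_i+\frac1{\varphi_i}\Bigl(\sum_{j\ne i}\varphi_j(x_j+e_j-u_j)+z\Bigr).$$
The other entries of $\varphi$ remain independent and centered, with variance at most one. By (3.3), the last term has mean square at most $2\rho d$. Its squared norm is therefore at most $4\rho d$ with conditional probability at least $1/2$.

Projection onto a convex set containing $x_i$ does not increase the error. Thus each mask of density $\rho$ yields, with probability at least $\delta/(16q)$, a candidate $h$ with
$$a|h-x_i|^2\le4|E_Q|^2+8\delta d/q.$$
The probability that some region has no such candidate is at most $qe^{-12L}\le e^{-10L}$. Summing over the at most $q$ regions proves the claim. ∎

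We will compare a back-projection with far more than $e^b$ images. The next lemma gives Gaussian-type control in that range.

**Lemma 3.4.** *There is an absolute constant $C_*$ with the following property. Suppose $b\ge C_*(d+L)$. Let $\mathcal D$ be a fixed finite family of $n\times c$ matrices, with weights $u(\Delta)\ge0$ satisfying $\sum_\Delta e^{-u(\Delta)}\le1$. Then, with probability at least $1-e^{-10L}$, the error $\Xi=\tilde X-X-E$ satisfies*
$$\langle\Xi,\Delta\rangle\le\tfrac18|\Delta|^2+C_*\frac{u(\Delta)+L}b\qquad\text{for all }\Delta\in\mathcal D.$$

*Proof.* For a large absolute constant $C$, consider the convex function
$$f(\Xi)=\max_{\Delta\in\mathcal D}\Bigl[\langle\Xi,\Delta\rangle-\tfrac18|\Delta|^2-C\frac{u(\Delta)+L}b\Bigr]_+.$$
Write the noise as $z_k=N^{1/2}\zeta_k$, so that $g_k=(\varphi_k,\zeta_k)$ is standard Gaussian. Then $\Xi$ is a linear function of $\sum_k(g_kg_k^T-I)$.

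We apply the usual Gaussian decoupling. For independent copies $g_k'$, the matrices $g_kg_k^T-g_k'g_k'^T$ and $g_kg_k'^T+g_k'g_k^T$ have the same law. Jensen's inequality and convexity give
$$\mathbb Ef(\Xi)\le\mathbb Ef(2\Xi'),\qquad \Xi'=\frac1b\sum_k\varphi_k'r_k^T,$$
where the $\varphi_k'$ are Gaussian masks independent of the $r_k$.

Condition on residuals satisfying (2.1). Then $b^{-1}\sum_kr_kr_k^T\preceq3A$. Hence $\langle2\Xi',\Delta\rangle$ is centered Gaussian with variance at most $12|\Delta|^2/b$. Using $[x]_+\le e^{tx}/t$ with $t=b/48$, the conditional expectation of $f(2\Xi')$ is at most
$$\frac{48}b\sum_\Delta e^{-C(u(\Delta)+L)/48}\le\frac{e^{-10L}}{2b}.$$

When (2.1) fails, we use $f(2\Xi')\le8|\Xi'|^2$, together with
$$\mathbb E\bigl[|\Xi'|^2\mid r_1,\dots,r_b\bigr]=\frac n{b^2}\sum_k|r_k|^2,\qquad \mathbb E|r_k|^4\le12d^2.$$
By Cauchy–Schwarz, this event contributes $\lesssim(nd/b)e^{-a_0b/2}$. For $C_*$ large, this is at most $e^{-10L}/(2b)$.

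Thus $\mathbb Ef(\Xi)\le e^{-10L}/b$. Markov's inequality gives $f(\Xi)\le1/b$ with the required probability. Taking $C_*\ge C+1$ finishes the proof. ∎

We now fix $C_1=4(34+8C_*)$ and $C_2=2C_*$.

**Proposition 3.5.** *There are an absolute constant $C_4\ge1$ and a constant $C_\delta$ depending only on $\delta$ with the following property. If $p(X)\le q$, $\Gamma_\varepsilon(X)\le q$ and*
$$b\ge C_\delta\max\{d+L,\ qL(d+1)/D\}, \tag{3.4}$$
*then, with probability at least $1-4e^{-10L}$,*
$$|U^+-X|_B^2\le C_4(D+\delta d).$$

*Proof.* We work on the events given by (2.1) in step 1, by lemma 3.3 in step 2, and by lemma 3.4 in steps 3 and 4. Each is applied conditionally on the preceding steps.

The quantity $\log(2n|\mathcal H|)$ is at most $L$ times a constant depending on $\delta$. For $C_\delta$ large, (3.4) therefore implies
$$\lambda q(d+1)\le D/(48C_1). \tag{3.5}$$
Let $W=X+E-X^*$, with rows $w_i$, and put
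$$\omega_i=|x_i^*-x_i|^2+|e_i|^2,\qquad \Omega=\sum_i\omega_i\le5D+8\delta d.$$
Note that $|w_i|^2\le2\omega_i$.

*Pixel estimates.* Apply lemma 3.4 to the matrices whose $i$-th row is $h-x_i^*$ and whose other rows vanish, for all $i$ and all $h\in\mathcal H$. Give each the weight $\log(n|\mathcal H|)$. By the minimality of $\bar x_i$, the vector $v=\bar x_i-x_i^*$ satisfies
$$|v|^2\le2\langle w_i+\Xi_i,v\rangle\le4|w_i|^2+\tfrac12|v|^2+2C_*\lambda.$$
Consequently $|\bar x_i-x_i|^2\le34\omega_i+8C_*\lambda$.

Call a pixel *bad* if $\omega_i>\lambda$. At most $4\Omega/\lambda$ edges touch bad pixels. At every other pixel, $|\bar x_i-x_i|^2\le C_1\lambda/4$. For an edge that touches no bad pixel, it follows that:

- if it is not in $S$, it is not deleted;
- if it is in $S$ and is not deleted, then $|J_e|^2\le4C_1\lambda$.

Call $e\in S$ *weak* if $|J_e|^2\le4C_1\lambda$, and let $s_0$ be the number of weak edges.

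*Counting weak edges.* Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at most $\theta$. Each other eigenvalue contributes more than $1/2$ to $d$, so $\operatorname{rank}(I-\Pi)\le2d$. For a weak edge,
$$\|\Pi J_e\|^2\le2\theta|J_e|_B^2\le3\theta|J_e|^2\le12C_1\theta\lambda.$$
Suppose $s_0>q(2d+1)$. Choose a set $T$ of weak edges with $q(2d+1)<|T|\le2q(2d+1)$. By (3.5),
$$\|J_T\Pi\|_F^2\le48C_1\theta\lambda q(d+1)\le\theta D=\varepsilon^2.$$
Hence $\operatorname{rank}_\varepsilon J_T\le2d$, which contradicts $\Gamma_\varepsilon(X)\le q$. We conclude that
$$s_0\le q(2d+1). \tag{3.6}$$

*Counting runs.* At most $4\Omega/\lambda$ edges inside regions are deleted. The remaining graph therefore has at most $q+4\Omega/\lambda$ components. It contains at most $s_0+4\Omega/\lambda$ edges of $S$.

A depth-first traversal crosses each tree edge at most twice, and the region changes only when it crosses an edge of $S$. Thus
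$$\operatorname{runs}(X^*)\le q+2s_0+12\Omega/\lambda.$$
By (3.5) and (3.6), we obtain $\lambda\operatorname{runs}(X^*)\le D+12\Omega$.

*Fitting.* At most $(n|\mathcal H|)^k$ candidate images have $k$ runs. Apply lemma 3.4 to the matrices $V-X^*$, with weights $\operatorname{runs}(V)\log(2n|\mathcal H|)$. For $\Delta=U^+-X^*$, minimality gives
$$\begin{aligned}
|\Delta|^2+C_2\lambda\operatorname{runs}(U^+)
&\le2\langle W+\Xi,\Delta\rangle+C_2\lambda\operatorname{runs}(X^*)\\
&\le4|W|^2+\tfrac12|\Delta|^2+2C_*\lambda\operatorname{runs}(U^+)+C_2\lambda\operatorname{runs}(X^*).
\end{aligned}$$
The terms containing $\operatorname{runs}(U^+)$ cancel, so $|\Delta|^2\lesssim D+\Omega$. Finally,
$$|U^+-X|_B^2\le3\bigl(|\Delta|^2+|X^*-X|^2\bigr)\lesssim D+\delta d,$$
with a constant independent of $\delta$. ∎

We fix $\delta=1/(8C_4)$ and $C_3=3C_4$. The constant $C_0$ is chosen last.

**Theorem 3.6.** *There is an absolute constant $\bar C$ with the following property. Let $1\le q\le2n$ and $0<\varepsilon\le K$. Algorithm 1 uses*
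$$m\le\bar C\,q\,\log^4(2nK/\varepsilon)$$
*nonadaptive masks. Let $c$ be arbitrary, and fix $X\in\mathbb R^{n\times c}$ with*
$$\max_i\|x_i\|\le K,\qquad p(X)\le q,\qquad\Gamma_\varepsilon(X)\le q.$$
*Under the measurement model (3.1)–(3.2), the output $\hat X$ satisfies*
$$\|\hat X-X\|_F\le\bar C\varepsilon$$
*with probability at least $1-\bar C/n$.*

*Proof.* There are $O(L^2)$ rounds, each using $O(qL^2)$ masks. This gives the bound on $m$.

*The potential.* For a round with input error $R$ and parameter $\theta$, set
$$F=\theta I+E^TE+N,\qquad G=F+R^TR,$$
$$\mathcal P=\log\det G-\log\det F,\qquad d_R=\operatorname{tr}(R^TRG^{-1}).$$
Since $\mathcal P=\log\det(I+RF^{-1}R^T)$, increasing $\theta$ cannot increase $\mathcal P$. If $\mu_j$ are the eigenvalues of $F^{-1}R^TR$, then
$$\mathcal P=\sum_j\log(1+\mu_j),\qquad d_R=\sum_j\frac{\mu_j}{1+\mu_j}.$$

The rows of $X$ and $U$ have norm at most $K$, and $D\le2n$. Hence $\mu_j\le8n^2K^2/\varepsilon^2$, which gives $\log(1+\mu_j)\le3L$. For $l=\log(1+\mu)$ we have $l/(1+l)\le\mu/(1+\mu)\le l$. Therefore
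$$\max\Bigl\{\frac{\mathcal P}{4L},\frac{\mathcal P}{1+\mathcal P}\Bigr\}\le d_R\le\mathcal P. \tag{3.7}$$
Moreover, $M\preceq2(R^TR+E^TE+N)$. Monotonicity of eigenvalues and (3.2) give
$$B\preceq2G,\qquad d\le2\operatorname{tr}\bigl((G-\theta I)G^{-1}\bigr)\le2d_R+2D. \tag{3.8}$$

*Decrease in one round.* Suppose the conclusion of proposition 3.5 holds. Let $\mathcal P^+$ be the potential of $R^+=X-U^+$ at the same $\theta$. Concavity of $\log\det$ and (3.8) yield
$$\begin{aligned}
\mathcal P^+&\le\mathcal P+\operatorname{tr}\bigl(G^{-1}(R^{+T}R^+-R^TR)\bigr)\\
&\le\mathcal P-d_R+2C_4(D+\delta d)\\
&\le\mathcal P-\tfrac12d_R+C_3D.
\end{aligned}\tag{3.9}$$

*Induction.* We claim that
$$\mathcal P_t\le16C_3LD_t. \tag{3.10}$$
Initially $R=X$ has rank at most $q$, so $\mathcal P_0\le3Lq$ and the claim holds.

Assume (3.10) in round $t$. By (3.7) and (3.8), $d\le34C_3LD_t$. Since $1/(8C_3)\le D_t\le q$, it follows that
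$$d\le34C_3Lq,\qquad(d+1)/D_t\le42C_3L.$$
Thus (3.4) holds if the absolute constant $C_0$ is large enough. Except with probability $4e^{-10L}$, inequalities (3.9) and (3.7) then give
$$\mathcal P_{t+1}\le\Bigl(1-\frac1{8L}\Bigr)16C_3LD_t+C_3D_t\le16C_3LD_{t+1}.$$
The total failure probability over all rounds is $\lesssim L^2e^{-10L}\lesssim1/n$.

*The last rounds.* After $\lceil16L\log(8C_3q)\rceil$ rounds, we have $D_t=1/(8C_3)$ and $\mathcal P_t\le2L$. From then on,
$$\mathcal P_{t+1}\le\mathcal P_t-\frac{\mathcal P_t}{2(1+\mathcal P_t)}+\frac18.$$
The potential drops by at least $1/8$ per round while it exceeds one. Once it is at most one, it stays so. After $\lceil16L\rceil$ further rounds, therefore, $\sum_j\mu_j\le e^{\mathcal P}-1\le2$. Hence
$$\|R\|_F^2\le2\|F\|\le2(8C_3+1)\varepsilon^2. \qquad ∎$$

**Remark 3.7.** If all jumps have norm greater than $4\bar C\varepsilon$, then $S$ is exactly the set of edges with $\|\hat x_i-\hat x_j\|>2\bar C\varepsilon$. If also $E=0$ and $Z=0$, then $\lceil q\rceil$ further Gaussian masks determine $X$ exactly through a linear system. In all cases, the peak coefficients $\hat\Lambda=\Psi^{-1}\hat X^T$ have error at most $\bar C\|\Psi^{-1}\|\varepsilon$.

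## 4. Lower bounds

A *scheme* consists of a decoder and a random matrix $\Phi$ with $m\ge1$ rows, drawn independently of the data and the noise. We require
$$\mathbb E\sum_k\Phi_{ki}^2\le m\quad\text{for every pixel }i.$$
The masks of algorithm 1 satisfy this condition. The decoder may have unlimited computing power.

An edge between regions $Q$ and $Q'$ is *movable* if one of its endpoints, say $i\in Q$, has the following two properties:

- all neighbors of $i$ lie in $Q\cup Q'$, and at least one lies in $Q$;
- its neighbors in $Q$ are connected within $Q\setminus\{i\}$ inside the $3\times3$ square centered at $i$.

For example, the edges along a straight boundary between regions at least two pixels wide are movable, away from its ends.

Given $T\subseteq S$, assign an endpoint $i(e)$ to each edge, choosing one with these properties if possible. Greedily select $T_0\subseteq T$ of size $t\ge|T|/100$, such that the $3\times3$ squares centered at the assigned pixels are disjoint. For $\xi\in\{0,1\}^{T_0}$, define $X_\xi$ by giving $i(e)$ the spectrum of the other endpoint of $e$ whenever $\xi_e=1$.

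**Theorem 4.1.** *Fix $X$ and a scheme, which may be tailored to $X$.*

*(a) Let $\emptyset\neq T\subseteq S$. Suppose that, for all $\xi$ and all $E,N$ satisfying (3.2), the scheme recovers $X_\xi$ with error less than $\frac12\min_{e\in T}\|J_e\|$ with probability at least $1/2$. Then*
$$m\gtrsim\frac{|T|}{L\max\{1,\operatorname{rank}_\varepsilon J_T\}}.$$
*If all edges of $T$ are movable, then $p(X_\xi)=p(X)$ and $\Gamma_\varepsilon(X_\xi)\le3\Gamma_\varepsilon(X)$.*

*(b) Let $m<p(X)$ and $\eta>0$. There is a datacube $X'$ on which the error exceeds $\eta$ with probability greater than $1/2$, even with exact data. It is constant on the regions of $X$, has spectra of norm at most $K+16\eta\sqrt n$, and satisfies $\Gamma_\varepsilon(X')\le2\Gamma_\varepsilon(X)$.*

*Proof.* (a) Let $\mathbf 1_i$ denote the $i$-th unit vector. Orient the edges so that
$$X_\xi=X+\sum_{e\in T_0}\xi_e\mathbf 1_{i(e)}J_e^T.$$
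Put $\nu=\max\{1,\operatorname{rank}_\varepsilon J_T\}$. Choose an orthogonal projection $P$ of rank $\nu$ with $\|J_T(I-P)\|_F\le\varepsilon$, and set
$$E_\xi=-\sum_{e\in T_0}(\xi_e-\tfrac12)\mathbf 1_{i(e)}J_e^T(I-P),\qquad N=\frac{\varepsilon^2}{2\nu}P.$$
Then (3.2) holds. The part of $X_\xi+E_\xi$ that depends on $\xi$ has its rows in the range of $P$.

Let $\xi$ be uniform. Given $\Phi$, the $k$-th measurement is, up to a known shift, the output of a $\nu$-dimensional Gaussian channel. The noise variance is $\varepsilon^2/(2\nu)$ per coordinate. The total input variance is at most $K^2\sum_{e\in T_0}\Phi_{k,i(e)}^2$. The Gaussian capacity bound [16] and Jensen's inequality give
$$I(\xi;Y\mid\Phi)\le\frac{m\nu}2\log\Bigl(1+\frac{2nK^2}{\varepsilon^2}\Bigr)\le m\nu L.$$
The assumed accuracy identifies $\xi$. By Fano's inequality [16], the left side is at least $(t/2-1)\log2$. This proves the bound for $t\ge4$. For $t<4$, it follows from $m\ge1$.

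Now suppose the edges are movable. Any path through a reassigned pixel can be rerouted within its $3\times3$ square, and the pixel is attached to its new region. No new pair of regions becomes adjacent. Hence $p(X_\xi)=p(X)$.

Each reassignment adds at most two edges to its interface, so each interface at most triples in length. Given a set $T'$ of jump edges of $X_\xi$, take one third as many edges, rounded up, from each corresponding interface of $X$. Their jump matrix is a row submatrix of $J_{T'}$, up to signs. This proves $\Gamma_\varepsilon(X_\xi)\le3\Gamma_\varepsilon(X)$.

(b) Let $p=p(X)$, and let $V\in\{0,1\}^{n\times p}$ have the region indicators as columns. Fix a unit spectrum $h$. Put $X'=X+Vgh^T$ with $g\sim\mathcal N(0,16\eta^2I_p)$. Each jump matrix changes by a matrix of rank at most one, so $\Gamma_\varepsilon(X')\le2\Gamma_\varepsilon(X)$.

Given $\Phi$, choose a unit vector $v\in\ker(\Phi V)$. Then $\langle v,g\rangle$ is independent of the observations. Since $V^TV\succeq I$, an estimate of $X'$ with error at most $\eta$ determines $\langle v,g\rangle$ to within $\eta$. This has probability at most $1/5$. Also, $\|g\|>16\eta\sqrt p$ has probability at most $1/16$. Hence some $g$ with $\|g\|\le16\eta\sqrt p$ has failure probability greater than $1/2$. ∎

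**Corollary 4.2.** *Suppose all jumps of $X$ have norm greater than $2\bar C\varepsilon$, and at least a fraction $\tau>0$ of the edges of every interface is movable. Consider the datacubes $X_\xi$ for movable $T$, together with those in theorem 4.1(b) for $\eta=\bar C\varepsilon$. Let $m^*$ be the least number of masks in a scheme that recovers each of them under (3.1)–(3.2), with error at most $\bar C\varepsilon$ and probability at least $1/2$. For $n\ge2\bar C$,*
$$p(X)+\frac{\tau\,\Gamma_\varepsilon(X)}L\ \lesssim\ m^*\ \lesssim\ L^4\bigl(p(X)+\Gamma_\varepsilon(X)\bigr).$$

*Proof.* The upper bound follows from theorem 3.6. The required increases in $q$ and $L$ are by constant factors only.

For the lower bound, take a set attaining $\Gamma_\varepsilon(X)$. If it has $k$ edges in some interface, replace them by $\lceil\tau k\rceil$ movable edges of that interface. This keeps at least a fraction $\tau$ of the cardinality and does not increase the $\varepsilon$-rank. Now apply both parts of theorem 4.1. ∎

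## 5. Comparison with $\ell_1$+TV minimization

With exact data, (1.1) treats each peak image separately. One peak whose height changes across many boundaries is then enough to force a large number of masks. As in [1], we use anisotropic TV.

**Proposition 5.1.** *Let $X^T=\Psi\Lambda$ with $\Psi$ invertible and $\Lambda\ge0$. Let $T$ be a set of movable edges across which one fixed peak image $\Lambda_j$ jumps. Construct $X_\xi$ and $t\ge|T|/100$ as in section 4. For any $\Phi$ with $m<(t-1)/2$ rows and any $\alpha,\beta\ge0$, program (1.1) with exact data and $\varepsilon_0=0$ uniquely recovers at most half of the $X_\xi$.*

*Proof.* Extend the $j$-th peak image $\Lambda_j(\xi)$ affinely to $\xi\in[0,1]^t$. It stays nonnegative. Each varying pixel takes a value between the only two values that occur among its neighbors. Hence both its $\ell_1$-norm and its TV are affine in $\xi$.

Let $O$ be the linear part of the map sending $\xi$ to $\Phi\Lambda_j(\xi)$ and the objective value of $\Lambda_j(\xi)$. Then $\operatorname{rank}O\le m+1$.

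Suppose a vertex $\xi$ is uniquely recovered. Since we may vary the $j$-th image alone, $\ker O$ contains no nonzero direction pointing into the closed cube from $\xi$. By separation, the row space of $O$ meets the corresponding open orthant.

A subspace of $\mathbb R^t$ of dimension at most $m+1$ meets at most $2\sum_{l=0}^m\binom{t-1}l$ open orthants [17]. For $m<(t-1)/2$, this number is at most $2^{t-1}$. ∎

**Example.** Let $w\ge4$ be a perfect square. Divide a square image with $n=w^3$ pixels into $p=w$ squares of side $w$. Choose linearly independent spectra with nonnegative peak coefficients and smallest singular value greater than $4\bar C\varepsilon$. Assume that $K/\varepsilon$ is polynomial in $n$, and that some peak has different heights on every pair of adjacent regions.

Lemma 3.2 gives $\Gamma_\varepsilon(X)\le8w$. By theorem 3.6 and remark 3.7, each $X_\xi$ is recovered exactly from exact data, with high probability, using
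$$O(n^{1/3}\log^4n)$$
masks. On the other hand, there are $\gtrsim w^2$ movable edges. By proposition 5.1, program (1.1) needs $\gtrsim n^{2/3}$ masks to recover more than half of these datacubes.

## 6. Conclusions

For piecewise constant IMS data with resolvable jumps and movable boundaries, the necessary number of masks is $p+\Gamma_\varepsilon$, up to logarithmic factors. The first term pays for learning the spectra. The second pays for locating the boundaries, a cost that is shared among the spectral directions in which they are visible. A polynomial-time decoder attains this number without knowing the spectra or the segmentation.

The results have several limitations. The recovery guarantee holds with high probability for each fixed datacube, not simultaneously for all. The parameter $\varepsilon$ bounds the total deviation over the image; once $\varepsilon\ge\|J_S\|_F$, we have $\Gamma_\varepsilon=|S|$ and obtain no gain from the channels. As in [1], the masks are signed and pixels may be probed repeatedly. We have not optimized the constants or the power of $L$, and we report no numerical experiments.

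The decoder does not use sparsity of the individual spectra. It remains open how far this further prior can reduce the term $p$.

## References

[1] A. Bartels, P. Dülk, D. Trede, T. Alexandrov, and P. Maaß. Compressed sensing in imaging mass spectrometry. *Inverse Problems*, 29(12):125015, 2013.

[2] T. Alexandrov et al. Spatial segmentation of imaging mass spectrometry data with edge-preserving image denoising and clustering. *J. Proteome Res.*, 9(12):6535–6546, 2010.

[3] D. Needell and R. Ward. Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sci.*, 6(2):1035–1058, 2013.

[4] M. E. Davies and Y. C. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*, 58(2):1135–1146, 2012.

[5] A. Dey and D. Donoho. Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326, 2025.

[6] M. Golbabaee, S. Arberet, and P. Vandergheynst. Compressive source separation: theory and methods for hyperspectral imaging. *IEEE Trans. Image Process.*, 22(12):5096–5110, 2013.

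[7] M. Golbabaee, S. Arberet, and P. Vandergheynst. Distributed compressed sensing of hyperspectral images via blind source separation. In *Proc. 44th Asilomar Conference*, pages 196–198, 2010.

[8] M. F. Duarte, M. B. Wakin, D. Baron, S. Sarvotham, and R. G. Baraniuk. Measurement bounds for sparse signal ensembles via graphical models. *IEEE Trans. Inform. Theory*, 59(7):4280–4289, 2013.

[9] V. Tarokh, N. Seshadri, and A. R. Calderbank. Space-time codes for high data rate wireless communication: performance criterion and code construction. *IEEE Trans. Inform. Theory*, 44(2):744–765, 1998.

[10] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. *SIAM J. Comput.*, 41(2):436–453, 2012.

[11] G. Frahling, P. Indyk, and C. Sohler. Sampling in dynamic data streams and applications. *Int. J. Comput. Geom. Appl.*, 18:3–28, 2008.

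[12] O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. *J. Mach. Learn. Res.*, 18(176):1–36, 2018.

[13] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268, 2001.

[14] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

[15] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B:67–72, 1965.

[16] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[17] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, EC-14(3):326–334, 1965.
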